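# Values Teach Keys: Dimension-Free Statistical Benefits of Reparameterization in Prefix-tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

Prefix-tuning works better when its keys and values are generated from common parameters. The existing statistical explanation concerns parameter estimation in fixed dimension and leaves open whether sharing improves prediction. We answer this question for a softmax attention head with $L$ prefix tokens, an arbitrary frozen context, and any query distribution with a bounded second-moment matrix. Up to logarithmic factors, the minimax prediction risk from $n$ samples in dimension $d$ is $\min\{1,Ld/n\}$ without sharing. When each key is $\beta$ times its value, the risk is at most $\min\{1,\beta L/\sqrt n\}$ in every dimension, and this is sharp for large $d$. Sharing therefore removes the dimension from the sample complexity, although it only halves the number of parameters. For fixed $L$, we also determine the minimax risk of every linear reparameterization. It depends on how many directions of the keys can be read from the values. A fully learnable one-layer reparameterization gives no minimax gain.

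## 1 Introduction

Prompt-based methods adapt a frozen transformer by training a few additional tokens (Lester et al., 2021; Li & Liang, 2021). In prefix-tuning, each token supplies a key and a value to an attention layer. These two vectors can be trained separately or generated from one underlying prompt.

Le et al. (2025) found that the second choice, which they call a *shared structure*, improves test accuracy substantially, even when the two prompt vectors are simply set equal. They attributed the gain to sample efficiency and compared rates for estimating the prompts in a mixture of experts (MoE) regression model. Their slow rate for unshared prompts comes from splitting a token into two tokens with a common key, which leaves the regression function unchanged. It therefore does not show that unshared prefixes predict worse. Parameter counting suggests a difference of at most a factor of two.

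We show that the difference in prediction is unbounded. The output of an attention head is a vector, and it is an average of the values. If keys are tied to values, each output also points towards the keys. Otherwise, the keys must be found by regression on the queries, which takes a number of samples proportional to the dimension.

**Contribution.** Omitting logarithmic factors, our results are as follows. **(i)** Unshared prefixes have minimax prediction risk $\min\{1,Ld/n\}$. **(ii)** Tied prefixes have risk at most $\min\{1,\beta L/\sqrt n\}$ for all $d$, and this is optimal jointly in $\beta$, $L$ and $n$ for large $d$. We need no separation, identifiability or concentration assumption on the prompts or inputs. **(iii)** For fixed $L$, a single formula gives the minimax risk of every linear reparameterization. **(iv)** A fully learnable one-layer reparameterization has the same minimax rate as no sharing. This gives a minimax answer to the comparison between simple and deep sharing that Le et al. (2025) left open.

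**Organization.** Section 2 reviews the model and Section 3 explains the mechanism. Section 4 states the results, and Section 5 discusses their scope. Proofs and related work are in the appendices.

**Notation.** Let $[n]=\{1,\dots,n\}$. We use $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the nuclear norm. Singular values are $\sigma_1\ge\sigma_2\ge\cdots$. The orthogonal projection onto $U$ is $\Pi_U$, and $\Pi_U^\perp=I-\Pi_U$. The symbols $\lesssim$, $\asymp$ and $\mathcal O$ hide absolute constants only.

## 2 Background

### 2.1 Prompt-based approaches

A frozen attention head forms a query $q\in\mathbb R^d$, assigns a score $s_i$ to each input token, and averages the token values $h_i\in\mathbb R^{d_v}$ with softmax weights. Put

$$S=\log\sum_i e^{s_i},\qquad H=\sum_i e^{s_i-S}h_i ,$$

so that $H$ is the output of the frozen head. Prefix-tuning adds $L$ tokens with keys $k_j\in\mathbb R^d$ and values $v_j\in\mathbb R^{d_v}$. As in Le et al. (2025), we allow each token a bias $b_j$.

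### 2.2 Prefix-tuning as a mixture of experts

The new tokens act as additional experts (Le et al., 2024). The tuned head depends on its input only through $X=(q,S,H)$, and its output is

$$f(X)=w_0(X)H+\sum_{j=1}^L w_j(X)v_j,\qquad (w_0,\dots,w_L)=\mathrm{softmax}\big(S,\ k_1^\top q+b_1,\dots,k_L^\top q+b_L\big).\tag{1}$$

Le et al. (2025) analyze the case $d_v=1$. We keep the whole output vector.

## 3 Motivation: what a shared structure reveals

Suppose that $k_j=\beta v_j$. The prefix part of (1) is then proportional to the gradient, in $q$, of a convex log-partition function. A direction of the query that changes the attention weights must therefore appear in the output.

An informal example suggests the rate. Take two tokens with values $\pm(e_0/2+\eta\theta)$, where $e_0$ is known, $\theta$ is an unknown unit vector, and the queries are orthogonal to $e_0$. For small $\eta$, the output is approximately a constant multiple of

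$$\beta\eta\,(\theta^\top q)\,(e_0/2+\eta\theta).$$

Finding $\theta$ from the $e_0$ coordinate is a $d$-dimensional regression. The component along $\theta$ reveals $\theta$ directly once its size $\beta\eta^2$ exceeds $n^{-1/2}$. Just below this threshold, the squared prediction error is $\beta^2\eta^2\approx\beta/\sqrt n$. We will show that, for fixed $L$, no input distribution or frozen context is substantially harder.

## 4 Theoretical Analysis for Prediction in Prefix-tuning

**Setting.** We observe $n$ i.i.d. copies of $(X,Y)$, where $X\sim\mu$ and $Y=f(X)+\varepsilon$ with $f$ as in (1). A *linear reparameterization* is a pair of known matrices $B\in\mathbb R^{d\times d'}$ and $C\in\mathbb R^{d_v\times d'}$. We normalize $\|C\|=1$, and let $R\ge1$ satisfy $\|B\|\le R$.

**Assumptions.**

*(A.1) (Prefix)* There are at most $L$ tokens, with $k_j=Bp_j$ and $v_j=Cp_j$ for unknown prompts $p_j$. They satisfy $\|v_j\|\le1$, $\|k_j\|\le R$ and $|b_j|\le R$.

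*(A.2) (Inputs)* $\mathbb E[qq^\top]\preceq I$ and $\|H\|\le1$. The law $\mu$ is otherwise arbitrary and unknown.

*(A.3) (Noise)* $\mathbb E[\varepsilon\mid X]=0$, $\mathbb E[\|\varepsilon\|^2\mid X]\le1$, and $\mathbb E[e^{u^\top\varepsilon}\mid X]\le e^{\|u\|^2/2}$ for all $u$.

This is the usual scaling of attention. A query may have norm $\sqrt d$, the factor $d^{-1/2}$ is absorbed in the keys, and values and noise have comparable norms. Assumption (A.3) covers centered Gaussian noise whose covariance has trace at most one, and all conditionally centered noise with $\|\varepsilon\|\le1$.

The minimax prediction risk is

$$\mathcal R_n=\inf_{\widehat f}\ \sup\ \mathbb E\|\widehat f-f\|_{L^2(\mu)}^2,$$

where the supremum is over all laws satisfying (A.1)–(A.3). Throughout, $L\ge2$ and $\lambda=\log(8nR)$.

### 4.1 Without Reparameterization (Nonshared Structures)

Independent keys and values correspond to $p=(k,v)$, $B=[I_d\ \ 0]$ and $C=[0\ \ I_{d_v}]$.

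**Theorem 4.1.** *For unshared prefixes with $d\ge L$ and any $d_v\ge1$,*

$$\min\{1,Ld/n\}\ \lesssim\ \mathcal R_n\ \lesssim\ \lambda^4\min\{1,Ld/n\}.$$

The proof is in Appendix A.2. The dependence on $d$ also affects individual tasks. Call a learner *equivariant* if, for every data set and every orthogonal $O$, replacing each training query $q_i$ by $Oq_i$ and the test query $q$ by $Oq$ leaves the law of its predictor unchanged. Stochastic gradient descent on an unshared prefix is equivariant when the keys are initialized with independent centered isotropic Gaussians, with or without weight decay.

**Proposition 4.2.** *Suppose that $q\ne0$ almost surely and that $(Oq,S,H)\sim\mu$ for every orthogonal $O$. Let $\bar f=\mathbb E[f\mid \|q\|,S,H]$. For every $f$ and every $n<d$, every equivariant learner satisfies*

$$\mathbb E\|\widehat f-f\|_{L^2(\mu)}^2\ \ge\ \Big(1-\frac n{d-1}\Big)\|f-\bar f\|_{L^2(\mu)}^2,$$

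*even without noise.*

The proof, in Appendix B.2, is a symmetry argument of the kind used by Ng (2004) and Li et al. (2021).

### 4.2 With Reparameterization (Shared Structures)

#### 4.2.1 Tied setting

Let $B=\beta I_d$ and $C=I_d$ with $1\le\beta\le R$, so that $k_j=\beta v_j$.

**Theorem 4.3.** *For tied prefixes in any dimension $d$,*

$$\mathcal R_n\ \lesssim\ \lambda^4\min\Big\{1,\frac{\beta L}{\sqrt n}\Big\}.$$

*If $d\ge2L$, then $\mathcal R_n\gtrsim\min\{1,\ \beta L/\sqrt n,\ d/n\}$. In particular, the upper bound is sharp up to the factor $\lambda^4$ whenever $d\ge\max\{2L,n\}$.*

The proof is in Appendix A.2. Up to logarithms, risk $\epsilon$ is reached with $\beta^2L^2/\epsilon^2$ samples under tying, whereas unshared prefixes need $Ld/\epsilon$.

The separation also holds on a single task. Take $q\sim\mathcal N(0,I_d)$, $S=0$, $H=0$, and one token with $k=v$ of unit norm and $b=0$. The estimator of Theorem 4.3 reaches any fixed accuracy with a sample size independent of $d$. By Proposition 4.2, equivariant training of an unshared prefix has risk bounded below by a constant for all $n\le(d-1)/2$.

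#### 4.2.2 General linear setting

In a pre-trained model, a shared prompt passes through different key and value projections. To measure how well values determine keys, define

$$\beta_r=\min\{\|M\|:\ \operatorname{rank}(B-MC)\le r\},\qquad r=0,1,2,\dots,$$

with $\min\emptyset=\infty$. Thus, apart from $r$ directions, the key is a $\beta_r$-Lipschitz linear function of the value. If $C$ is invertible, then $\beta_r=\sigma_{r+1}(BC^{-1})$.

**Theorem 4.4.** *For every linear reparameterization,*

$$\min\Big\{1,\ \min_{r\ge0}\Big(\frac{r+1}{n}+\frac{\beta_r}{\sqrt n}\Big)\Big\}\ \lesssim\ \mathcal R_n\ \lesssim\ \lambda^4L\,\min_{r\ge0}\Big(\frac{r+L}{n}+\frac{\beta_r}{\sqrt n}\Big).$$

*The lower bound holds already for Gaussian queries and Gaussian noise independent of $X$.*

The proof is in Appendices A.1 and A.2. Since $\mathcal R_n\le1$, this determines the minimax risk up to $\lambda^4$ for each fixed $L$, uniformly over all dimensions and all pairs $(B,C)$.

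**Example.** In the scalar model of Le et al. (2025) with $B$ invertible, $\beta_r=\infty$ for $r<d-1$. Hence $\mathcal R_n\gtrsim\min\{1,d/n\}$ even with sharing, so the vector output is essential. Intermediate behavior also occurs. If $\sigma_r(BC^{-1})\asymp d/r$ for $r\le d$, the rate for fixed $L$ and $n\le d^2$ is $\min\{1,d^{1/2}n^{-3/4}\}$, and learning begins at $n\approx d^{2/3}$.

#### 4.2.3 One-layer neural network setting

Now let $k_j=\tanh(W_1p_j)$ and $v_j=\tanh(W_2p_j)$, where $W_1$, $W_2$ and $p_j\in\mathbb R^{d'}$ are all unknown. We keep the norm bounds of (A.1).

**Corollary 4.5.** *If $d,d'\ge L$, both bounds of Theorem 4.1 hold for this class.*

Indeed, this is a subclass of the unshared class, which gives the upper bound. Taking the $p_j$ to be distinct coordinate vectors realizes all keys and values with entries in $(-1,1)$. These include the hard instances in the proof of Theorem 4.1.

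## 5 Discussion and Conclusion

Sharing improves prediction when it lets the learner infer keys from values, and the improvement can remove the dimension entirely. Theorem 4.4 quantifies this for every linear reparameterization.

The results have several limitations. They concern one head with an observed vector output and a correctly specified model. The estimator searches an exponentially large list and need not return a prefix, and we do not claim that gradient descent attains its rate. The sharp dependence on $L$ is established for the unshared and tied settings only. In the tied setting, that lower bound uses Gaussian noise whose covariance depends on the input. Finally, Corollary 4.5 shows that minimax rates in this model cannot explain the empirical success of learnable reparameterizations. An analysis of their optimization remains open.

# Supplement

Appendix A proves the three theorems. Appendix B contains two additional proofs, and Appendix C discusses related work.

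## A Proofs

### A.1 Proof of the upper bound in Theorem 4.4

**General picture.** An *adviser*, who knows the true law and sees the first half of the sample, writes a binary string. A deterministic *decoder*, who sees only that half and the string, returns a predictor. We show that some short string yields an accurate predictor. The actual estimator decodes all short strings and selects among them by least squares on the second half, so the adviser is only a proof device.

**Reductions.** Fix the minimizing $r$. Let $c_1$ be a large absolute constant, and let $c_0$ be large in terms of $c_1$. The zero predictor has risk at most one, so we may assume that

$$L(r+L)\le n/(c_0\lambda^4),\qquad \beta_r\le\sqrt n .$$

Let $N_*$ be the largest power of two not exceeding $n/(c_1\lambda^3)$. Then $N_*\ge L$. In this subsection, put

$$\beta=\max\{\beta_r,N_*^{-1/2}\},\qquad \zeta=n^{-4}.$$

By duplicating a token and lowering its bias by at most $\log L$, we may assume that there are exactly $L$ tokens.

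Fix $M$ with $\|M\|\le\beta$ and $\operatorname{rank}(B-MC)\le r$. Let $V\in\mathbb R^{L\times d_v}$ have rows $v_j^\top$, let $w=(w_1,\dots,w_L)^\top$, and define

$$x=M^\top q,\qquad g=V^\top w,\qquad A=\mathbb E[xg^\top].$$

Then $\mathbb E[xx^\top]\preceq\beta^2I$, $\operatorname{rank}A\le L$ and $Y=g+w_0H+\varepsilon$. The vector of prefix scores is $Vx+o$, where $o_j=((B-MC)p_j)^\top q+b_j$.

Every real number sent by the adviser is bounded by a fixed power of $nR$ and is rounded to accuracy $n^{-10}$. It therefore costs $\mathcal O(\lambda)$ bits. The adviser first sends $VV^\top$, the biases, and the coordinates of each $(B-MC)p_j$ in a fixed orthonormal basis of the range of $B-MC$. This costs $\mathcal O(L(r+L)\lambda)$ bits and gives the decoder a function $\widehat o$ with $\mathbb E\|\widehat o-o\|\le\zeta$.

Steps 1–4 form one *level* of the construction. A level starts with an integer $N\in[L,N_*]$ and a function $\widehat w_0$ with values in $[0,1]$, known to the decoder, such that $\mathbb E(w_0-\widehat w_0)^2\le\epsilon_0$. Expectations refer to fresh observations, with everything already constructed held fixed.

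**Step 1 – Measuring correlations with the prefix output.**

**Lemma A.1.** *Let $\psi(X)$ be a square-integrable vector function known to the decoder, let $\Omega$ be a matrix known to the adviser, and let $1\le N'\le n$. With probability at least $1-n^{-2}$, using $\mathcal O(N'\lambda)$ fresh samples and $\mathcal O((1+N'\epsilon_0)\lambda)$ bits, the decoder obtains a matrix $Z=\frac1{N'}\sum_{i\le N'}\psi(X_i)Y_i'^\top$ such that*

$$\|\Omega(Z-\mathbb E[\psi g^\top])\|_F^2\le16\,\mathbb E\|\Omega\psi\|^2/N'.$$

*Proof.* Put $\Delta=w_0-\widehat w_0$ and $\nu=\min\{n,\lceil1/|\Delta|\rceil\}$. Given $X$, and independently of the noise, the adviser sets $\chi=\nu\operatorname{sign}\Delta$ with probability $|\Delta|/\nu$, and $\chi=0$ otherwise. If $\Delta=0$, set $\chi=0$. Then

$$\mathbb E[\chi\mid X]=\Delta,\qquad \mathbb E[\chi^2\mid X]\le2,\qquad \mathbb P(\chi\ne0\mid X)\le\Delta^2+1/n.$$

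Thus $Y'=Y-(\widehat w_0+\chi)H$ satisfies $\mathbb E[Y'\mid X]=g$ and $\mathbb E[\|Y'\|^2\mid X]\le4$.

For a batch of size $N'$, the error in the lemma has mean at most $4\mathbb E\|\Omega\psi\|^2/N'$. The number of nonzero $\chi_i$ has mean at most $N'\epsilon_0+1$. By Markov's inequality, both are within four times these bounds with probability at least $1/2$. The adviser examines $\lceil2\log_2n\rceil$ independent batches. It sends $N'$, the index of a successful batch, and the positions and integer values of its nonzero $\chi_i$. ∎

The lemma will be used at most $n$ times, so all uses succeed with probability at least $1-1/n$. We work on this event.

**Step 2 – Repeated halving.** We construct mutually orthogonal projections $Q_*,Q_0,Q_1,\dots$, numbering $\mathcal O(\lambda)$ and summing to the identity, such that

$$\operatorname{rank}Q_*<4L,\qquad \|Q_tAQ_t\|_*\lesssim\beta L/\sqrt N\quad(t\ge0).\tag{2}$$

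First apply Lemma A.1 with $N'=N$, $\psi=x$, and $\Omega$ the projection onto the column space of $A$. Let $U_1$ be the row space of $Z$, so that $\dim U_1\le N$, and put $Q_0=\Pi_{U_1}^\perp$. Then

$$\|AQ_0\|_F=\|\Omega(A-Z)Q_0\|_F\le4\beta\sqrt{L/N}.$$

Since $\operatorname{rank}A\le L$, this gives (2) for $t=0$.

Suppose that $U_t$ has dimension $m\ge4L$. Write $\Pi=\Pi_{U_t}$ and $A_t=\Pi A\Pi$, and let $W$ be the column space of $A_t$. Apply Lemma A.1 with $N'=N$, $\psi=\Pi x$ and $\Omega^\top\Omega=\Pi/m+\Pi_W/L$. Here $\mathbb E\|\Omega\psi\|^2\le2\beta^2$, so $\widehat A=Z\Pi$ satisfies

$$\frac1m\|\widehat A-A_t\|_F^2+\frac1L\|\Pi_W(\widehat A-A_t)\|_F^2\le\tau^2,\qquad \tau^2:=\frac{32\beta^2}N .$$

By Weyl's inequality, $\sigma_{L+i}(\widehat A)\le\sigma_i(\widehat A-A_t)\le\tau\sqrt{m/i}$. In particular, $\sigma_{\lfloor m/2\rfloor+1}(\widehat A)\le2\tau$.

Let $U_{t+1}\subset U_t$ be spanned by the first $\lfloor m/2\rfloor$ right singular vectors of $\widehat A$, and put $Q_t=\Pi_{U_t}-\Pi_{U_{t+1}}$. Then

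$$\|A_tQ_t\|_F\le\|\Pi_W\widehat AQ_t\|_F+\|\Pi_W(\widehat A-A_t)\|_F\le3\tau\sqrt L.$$

The matrix $Q_tAQ_t=Q_tA_tQ_t$ has rank at most $L$, which gives (2). We stop when $\dim U_t<4L$ and put $Q_*=\Pi_{U_t}$.

Call a subspace $U$ *adapted* if it contains the range of $Q_*$ and is invariant under every $Q_t$. In that case $\Pi_U^\perp$ commutes with each $Q_t$ and annihilates $Q_*$. Hence, simultaneously for all adapted subspaces,

$$\operatorname{tr}(\Pi_U^\perp A)=\sum_{t\ge0}\operatorname{tr}(\Pi_U^\perp Q_tAQ_t)\lesssim\lambda\beta L/\sqrt N.\tag{3}$$

**Step 3 – Predicting from a subspace.** The decoder maintains an adapted subspace $U$, initially the range of $Q_*$, together with an orthonormal basis. Whenever a vector $u$ enters this basis, the adviser sends $Vu\in\mathbb R^L$. Step 4 shows that $\dim U=\mathcal O(L\lambda^2)\le n$ throughout.

Put $V_\perp=V\Pi_U^\perp$. The decoder then has a matrix $\widehat V$ and a positive semidefinite matrix $\widehat K$ with

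$$\|\widehat V-V\Pi_U\|_F\le\zeta,\qquad \|\widehat K-V_\perp V_\perp^\top\|_F\le\zeta.$$

It obtains $\widehat K$ by subtracting $\widehat V\widehat V^\top$ from the rounded $VV^\top$ and projecting onto the positive semidefinite cone.

Let $\Lambda=\beta\sqrt N$. For each input, let $(\widetilde w_0,\widetilde w)$ maximize

$$u_0S+u^\top(\widehat Vx+\widehat o)-\sum_{j=0}^Lu_j\log u_j-\frac\Lambda2u^\top\widehat Ku$$

over probability vectors $(u_0,u)$. The last term penalizes weights whose prefix output would leave $U$. The objective is strictly concave and its maximizer is interior, so

$$(\widetilde w_0,\widetilde w)=\mathrm{softmax}\big(S,\ \widehat Vx+\widehat o-\Lambda\widehat K\widetilde w\big).$$

The predictor is $\widetilde f=\widetilde w_0H+\widehat V^\top\widetilde w$. For its analysis, define

$$\delta=|w_0-\widetilde w_0|+\|w-\widetilde w\|_1,\qquad a=V_\perp^\top w,\qquad \widetilde a=V_\perp^\top\widetilde w,$$

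$$\Sigma=\mathbb E[\widetilde w\widetilde w^\top]+\zeta I,\qquad D=\Sigma^{-1/2}\mathbb E[\widetilde ww^\top].$$

The Cauchy–Schwarz inequality gives $\|D\|\le1$, and the triangle inequality gives

$$\|f-\widetilde f\|\le\delta+\|\widetilde a\|+\zeta.\tag{4}$$

**Lemma A.2.** *We have*

$$\mathbb E\delta^2+\frac\Lambda4\mathbb E\|\widetilde a\|^2\le\operatorname{tr}(\Pi_U^\perp A)+\frac{\beta^2L}\Lambda+\frac\Lambda2\|DV_\perp\|_F^2+\mathcal O(n^{-2}).$$

*Proof.* If $\pi=\mathrm{softmax}(\ell)$ and $\pi'=\mathrm{softmax}(\ell')$, then Pinsker's inequality gives

$$\|\pi-\pi'\|_1^2\le\mathrm{KL}(\pi,\pi')+\mathrm{KL}(\pi',\pi)=(\pi-\pi')^\top(\ell-\ell').$$

In our case the frozen scores agree. The prefix scores differ by $V_\perp(x+\Lambda\widetilde a)+e$, where the rounding error satisfies $\mathbb E\|e\|\le(\beta+1+\Lambda)\zeta$. Therefore

$$\delta^2\le a^\top x-\widetilde a^\top x+\Lambda a^\top\widetilde a-\Lambda\|\widetilde a\|^2+2\|e\|.$$

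Since $a=\Pi_U^\perp g$, we have $\mathbb E[a^\top x]=\operatorname{tr}(\Pi_U^\perp A)$. The vector $\widetilde a$ lies in the row space of $V_\perp$, a fixed space of dimension at most $L$. Hence

$$-\mathbb E[\widetilde a^\top x]\le\frac\Lambda4\mathbb E\|\widetilde a\|^2+\frac{\beta^2L}\Lambda .$$

Finally,

$$\mathbb E[a^\top\widetilde a]=\langle\Sigma^{1/2}V_\perp,\ DV_\perp\rangle_F\le\tfrac12\big(\mathbb E\|\widetilde a\|^2+\zeta L+\|DV_\perp\|_F^2\big).$$

Combine these bounds and use $\beta,\Lambda,L\le n$. ∎

The adviser ends the level as soon as $\|DV_\perp\|_F^2\le L/N$. At that point, (3) and Lemma A.2 yield

$$\mathbb E\delta^2+\beta\sqrt N\,\mathbb E\|\widetilde a\|^2\lesssim\lambda\beta L/\sqrt N.\tag{5}$$

**Step 4 – Enlarging the subspace.** Suppose instead that $\|DV_\perp\|_F^2>L/N$. Since $\sum_{m\le L}1/m\le\lambda$, some $m\in[L]$ satisfies

$$\sigma^2:=\sigma_m(DV_\perp)^2\ge\frac L{m\lambda N}\ge\frac1n .$$

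Let the rows of $\Psi\in\mathbb R^{m\times L}$ be the first $m$ left singular vectors of $DV_\perp$. Put $T=\Psi\Sigma^{-1/2}$ and $\Gamma=\Psi D$. Then

$$\|T\|\le n^2,\qquad \|\Gamma\|\le1,\qquad \mathbb E\|T\widetilde w\|^2\le m,\qquad \mathbb E[T\widetilde wg^\top]=\Gamma V.$$

The adviser sends $m$ and a rounded matrix $\widehat T$. Apply Lemma A.1 with $\psi=\widehat T\widetilde w$, $\Omega=I$ and $N'=\lceil512m\lambda N/L\rceil\le n$. Since $\mathbb E\|\psi\|^2\le2m$, we obtain

$$\|Z-\Gamma V\|_F^2\le64m/N'+2\zeta^2\le m\sigma^2/4.$$

Let $U'$ be spanned by $U$ and all vectors $Q_tz$, where $z^\top$ is a row of $Z$. This subspace is adapted, contains the rows of $Z$, and has dimension at most $\dim U+\mathcal O(m\lambda)$. Replace $U$ by $U'$ and return to Step 3.

To bound the number of repetitions, put $K=V\Pi_U^\perp V^\top+\zeta I$, and define $K'$ likewise from $U'$. Since $Z\Pi_{U'}^\perp=0$,

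$$K'\preceq K,\qquad \Gamma K\Gamma^\top\succeq\sigma^2I_m,\qquad \operatorname{tr}(\Gamma K'\Gamma^\top)\le m\sigma^2/4+m\zeta\le m\sigma^2/2.$$

Let $F=K^{-1/2}K'K^{-1/2}\preceq I$. The matrix $P=(\Gamma K\Gamma^\top)^{-1/2}\Gamma K^{1/2}$ has orthonormal rows. Therefore

$$\log\frac{\det K}{\det K'}\ge\operatorname{tr}(I-F)\ge\operatorname{tr}\big(P(I-F)P^\top\big)=m-\operatorname{tr}\big((\Gamma K\Gamma^\top)^{-1}\Gamma K'\Gamma^\top\big)\ge\frac m2 .$$

Since $\zeta I\preceq K$ and $\operatorname{tr}K\le L(1+\zeta)$, we always have $L\log\zeta\le\log\det K\le L\log(1+\zeta)$. The level therefore terminates, and the values of $m$ sum to $\mathcal O(L\lambda)$.

Consequently $\dim U=\mathcal O(L\lambda^2)$. Including Step 2, Lemma A.1 is used $\mathcal O(L\lambda)$ times, with batch sizes summing to $\mathcal O(N\lambda^2)$. One level thus uses

$$\mathcal O(N\lambda^3)\ \text{samples}\qquad\text{and}\qquad \mathcal O\big((L^2+N\epsilon_0)\lambda^3\big)\ \text{bits}.\tag{6}$$

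**Step 5 – Doubling and selection.** Run one level for each power of two $N\in[L,N_*]$, in increasing order. At the first level, $N<2L$, and we take $\widehat w_0=0$ and $\epsilon_0=1$. At each later level, let $\widehat w_0$ be the final $\widetilde w_0$ of the preceding level. By (5), we may take $\epsilon_0\lesssim\lambda\beta L/\sqrt N$.

By (6), the total number of samples is $\mathcal O(N_*\lambda^3)$, which is at most $n/2$ when $c_1$ is large. The length of the string is at most a known number

$$\mathsf b\lesssim\lambda^4L\big(r+L+\beta\sqrt{N_*}\big).$$

Since $\beta\sqrt{N_*}\ge1$, (4) and (5) show that the last predictor satisfies $\|\widetilde f-f\|_{L^2(\mu)}^2\lesssim\lambda\beta L/\sqrt{N_*}$.

Decode every string of length at most $\mathsf b$, with invalid strings giving the zero function, and project all outputs onto the unit ball. This gives a list of at most $2^{\mathsf b+1}$ functions that depends only on the first half of the sample. Least squares on the second half gives, by Lemma B.1,

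$$\mathbb E\|\widehat f-f\|_{L^2(\mu)}^2\lesssim\frac{\lambda\beta L}{\sqrt{N_*}}+\frac{\mathsf b+1}n\lesssim\lambda^4L\Big(\frac{r+L}n+\frac{\beta_r}{\sqrt n}\Big).$$

Here the failure event contributes $\mathcal O(1/n)$, and we used $N_*\asymp n/\lambda^3$ and $\beta\le\beta_r+N_*^{-1/2}$. ∎

### A.2 Proofs of Theorems 4.1 and 4.3 and of the lower bound in Theorem 4.4

The upper bound in Theorem 4.1 follows from Appendix A.1 with $r=d$, since $\beta_d=0$. The upper bound in Theorem 4.3 follows with $r=0$, since $L^2/n\le\beta L/\sqrt n$ whenever the latter is at most one. It remains to prove the lower bounds.

In each construction, $S=0$, $H=0$, and all biases vanish. The query is a one-to-one function of an independent pair $(\gamma,z)$, where $\gamma$ is uniform on $[G]$ and $z\sim\mathcal N(0,I_m)$. The laws $P_\theta$ are indexed by $\theta\in\{\pm m^{-1/2}\}^{G\times m}$, whose rows $\theta_\gamma$ are unit vectors. We fix $s\in(0,1/2]$ and a unit vector $e_0\in\mathbb R^{d_v}$, and write $t_\gamma=s\theta_\gamma^\top z$. We use the following form of Assouad's lemma (Tsybakov, 2009).

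**Lemma A.3.** *Suppose that all $P_\theta$ satisfy (A.1)–(A.3), and that*

*(a) $\mathrm{KL}(P_\theta,P_{\theta'})\le1/(2n)$ whenever $\theta$ and $\theta'$ differ in one entry;*

*(b) $\mathbb E[z_i\,e_0^\top f_\theta\mid\gamma]/\theta_{\gamma i}\ge s/124$ for all $\theta$, $\gamma$ and $i$.*

*Then $\mathcal R_n\gtrsim s^2$.*

*Proof.* The $Gm$ functions $\sqrt G\,\mathbf 1\{\gamma=\gamma'\}z_i$ are orthonormal. Estimate the sign of each entry of $\theta$ by the sign of the corresponding coefficient of $e_0^\top\widehat f$. By (b) and Bessel's inequality, each wrong sign contributes at least $s^2/(124^2Gm)$ to the loss. By (a) and Pinsker's inequality, neighboring sample laws have total variation distance at most $1/2$. For uniform $\theta$, each sign is therefore wrong with probability at least $1/4$. ∎

**Lower bound in Theorem 4.1.** Put $\omega=e^{-\sqrt G/2}$. Take $G=\lfloor L/2\rfloor$ if this choice satisfies $(G-1)\omega\le1/20$, and $G=1$ otherwise. In both cases the inequality holds and $G\gtrsim L$.

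Let $m=d-G\ge d/2$ and $q=(\sqrt Ge_\gamma,z)$, so that $\mathbb E[qq^\top]=I$. For each $\gamma'\in[G]$, use two tokens with keys $(e_{\gamma'}/2,\pm s\theta_{\gamma'})$ and values $\pm e_0/2$. The noise is $\mathcal N(0,e_0e_0^\top)$. Then $f_\theta=\varphi\,e_0/2$, where

$$\varphi=\frac{\sinh t_\gamma+\omega\sum_{\gamma'\ne\gamma}\sinh t_{\gamma'}}{\mathsf D},\qquad \mathsf D=\cosh t_\gamma+\omega\sum_{\gamma'\ne\gamma}\cosh t_{\gamma'}+\frac\omega2 .$$

Since $|\varphi|\le1\le\mathsf D$, differentiation gives

$$\frac{e^{-|t_\gamma|}}{\mathsf D}\le\frac{\partial\varphi}{\partial t_\gamma}\le2,\qquad \Big|\frac{\partial\varphi}{\partial t_{\gamma'}}\Big|\le2\omega\cosh t_{\gamma'}\quad(\gamma'\ne\gamma).$$

Conditionally on $\gamma$, we have $\mathbb E|t_\gamma|\le1/2$, $\mathbb E\cosh t_{\gamma'}\le e^{1/8}$ and $\mathbb E\mathsf D\le3/2$. By Jensen's inequality, the first derivative has mean at least $\frac23e^{-1/2}>0.4$. The absolute values of the other derivatives have total mean at most $0.12$. Gaussian integration by parts now gives (b), with the better constant $s/8$.

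Flipping $\theta_{\gamma'i}$ moves $t_{\gamma'}$ by $2s|z_i|/\sqrt m$. The derivative bounds and the Cauchy–Schwarz inequality give

$$\mathrm{KL}(P_\theta,P_{\theta'})\lesssim(1/G+\omega^2)s^2/m\le2s^2/(Gm).$$

Thus (a) holds when $s^2$ is a small constant multiple of $\min\{1,Gm/n\}$, and Lemma A.3 applies. ∎

The other two lower bounds share one calculation.

**Lemma A.4.** *Let $0<\kappa\le3$, $0<\eta\le1/4$ and $h(t)=\sinh t/(\cosh t+\kappa)$. Suppose that (A.1) and (A.2) hold and that*

$$f_\theta=h(t_\gamma)\Big(\frac{e_0}2+J_\gamma\theta_\gamma\Big)+u_\gamma+\frac{\kappa}{\cosh t_\gamma+\kappa}\,u_\gamma',$$

*where $J_\gamma$, $u_\gamma$ and $u_\gamma'$ do not depend on $\theta$, $\|J_\gamma\|\le\eta$, $\|u'_\gamma\|\le1$, and $u_\gamma,u_\gamma'\perp e_0$. If $ns^2(1/m+\eta^2)\le G/48$, then $\mathcal R_n\gtrsim s^2$.*

*Proof.* We have $h'(t)=(1+\kappa\cosh t)/(\cosh t+\kappa)^2\in(0,1]$, and $h'(t)\ge1/21$ for $|t|\le1$. Hence $\mathbb E h'(t_\gamma)\ge1/31$. Since $1/2+e_0^\top J_\gamma\theta_\gamma\ge1/4$, integration by parts gives (b).

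Take

$$\varepsilon=\frac1{\sqrt3}\Big(\xi_0e_0+\xi_1u_\gamma'+\frac{J_\gamma\xi}{\eta\sqrt m}\Big),\qquad(\xi_0,\xi_1,\xi)\sim\mathcal N(0,I_{m+2}),$$

which satisfies (A.3). Flipping $\theta_{\gamma i}$ affects only the inputs with that value of $\gamma$. There, $t=t_\gamma$ moves to $t'$ with $|t-t'|=2s|z_i|/\sqrt m$. The functions $h$ and $\kappa/(\cosh(\cdot)+\kappa)$ are 1-Lipschitz and $h(0)=0$. The mean therefore changes by $\alpha_0e_0+\alpha_1u_\gamma'+J_\gamma y$, where

$$|\alpha_0|,|\alpha_1|\le|t-t'|,\qquad \|y\|\le2|t|/\sqrt m+|t-t'|.$$

By data processing, the conditional divergence is at most $\frac32(\alpha_0^2+\alpha_1^2+\eta^2m\|y\|^2)$. Averaging gives $\mathrm{KL}(P_\theta,P_{\theta'})\le24s^2(1/m+\eta^2)/G$, which proves (a). ∎

**Lower bound in Theorem 4.3.** Let $G=\lfloor L/2\rfloor$ and $m=\lfloor(d-1)/G\rfloor-1$, so that $Gm\ge d/2$. Choose orthonormal vectors $e_0,\dots,e_G$ and isometries $E_1,\dots,E_G:\mathbb R^m\to\mathbb R^d$ whose ranges are orthogonal to each other and to these vectors. Put $\eta=s/(\beta\sqrt G)$ and

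$$q=\sqrt G(e_\gamma+E_\gamma z),\qquad v_{\gamma',\pm}=\frac{e_{\gamma'}}2\pm\Big(\frac{e_0}2+\eta E_{\gamma'}\theta_{\gamma'}\Big).$$

Then $\mathbb E[qq^\top]\preceq I$ and $\|v_{\gamma',\pm}\|\le1$. The two tokens with $\gamma'=\gamma$ have scores $\beta\sqrt G/2\pm t_\gamma$, and all other scores vanish. Thus $f_\theta$ has the form in Lemma A.4, with

$$\kappa=(G-\tfrac12)e^{-\beta\sqrt G/2}\le3,\quad J_\gamma=\eta E_\gamma,\quad u_\gamma=\frac{e_\gamma}2,\quad u_\gamma'=\frac{\sum_{\gamma'\ne\gamma}e_{\gamma'}}{2G-1}-\frac{e_\gamma}2 .$$

The condition of that lemma reads $ns^2/(Gm)+ns^4/(\beta^2G^2)\le1/48$. It holds, together with $\eta\le1/4$, for

$$s^2=\tfrac1{100}\min\{1,\ Gm/n,\ \beta G/\sqrt n\}.$$

This proves the bound. ∎

**Lower bound in Theorem 4.4.** Let $\rho$ denote the left side of the theorem. Choose a unit vector $p_0$ such that $e_0=Cp_0$ has unit norm.

Suppose first that $n\rho<4$. Take $q=0$, noise $\mathcal N(0,e_0e_0^\top)$, and one prompt equal to $\pm p_0/\sqrt n$. The two regression functions are $\pm e_0/(2\sqrt n)$, and the sample laws have divergence $1/2$. The two-point argument gives $\mathcal R_n\gtrsim1/n\gtrsim\rho$.

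Now suppose that $n\rho\ge4$. Put $m=\lfloor n\rho/2\rfloor-1\ge n\rho/6$ and $\beta=\rho\sqrt n/4$. Since $(m+1)/n\le\rho/2$, we have $\beta_m\ge\rho\sqrt n/2>\beta$.

The quadratic form $\|Bp\|^2-\beta^2\|Cp\|^2$ has at least $m+1$ positive eigenvalues. Otherwise, $\|Bp\|\le\beta\|Cp\|$ on a subspace $W$ of codimension at most $m$. The map $Cp\mapsto Bp$, for $p\in W$, would then be well defined and would extend to a matrix $M$ with $\|M\|\le\beta$. As $B-MC$ vanishes on $W$, this contradicts $\beta_m>\beta$.

The matrix $B$ is injective on the positive eigenspace of the form. We can therefore choose $\Theta\in\mathbb R^{d'\times m}$, with columns in that eigenspace, such that $B\Theta$ has orthonormal columns orthogonal to $Bp_0$. It satisfies $\|C\Theta\|\le1/\beta$.

Take $G=1$, $q=B\Theta z$, $s^2=\rho/1000$, and the two prompts $\pm(p_0/2+s\Theta\theta_1)$. Their scores are $\pm t_1$. Thus $f_\theta$ has the form in Lemma A.4, with $\kappa=1/2$, $J_1=sC\Theta$, $u_1=u_1'=0$ and $\eta=s/\beta$. Here $\eta^2=0.016/(n\rho)\le0.004$, so (A.1) holds. Finally,

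$$ns^2(1/m+\eta^2)\le0.006+0.000016<1/48.$$

Hence $\mathcal R_n\gtrsim\rho$. Since $G=1$, the noise is independent of $X$. ∎

## B Additional Proofs

### B.1 Selection from a finite list

The following lemma is standard.

**Lemma B.1.** *Let $\mathcal F$ be a fixed finite set of functions with values in the unit ball. Under (A.1)–(A.3), least squares over $\mathcal F$ on $n'$ samples satisfies*

$$\mathbb E\|\widehat f-f\|_{L^2(\mu)}^2\le4\min_{f'\in\mathcal F}\|f'-f\|_{L^2(\mu)}^2+\frac{16\log|\mathcal F|}{n'}.$$

*Proof.* For $f'\in\mathcal F$, put $\Delta=f'-f$ and $\ell_i(f')=\|\Delta(X_i)\|^2-2\varepsilon_i^\top\Delta(X_i)$. By (A.3) and $\|\Delta\|\le2$,

$$\mathbb Ee^{-\ell_i(f')/4}\le\mathbb Ee^{-\|\Delta\|^2/8}\le1-\|\Delta\|_{L^2(\mu)}^2/16.$$

Hence $\exp\{n'\|\Delta\|_{L^2(\mu)}^2/16-\sum_i\ell_i(f')/4\}$ has mean at most one. Summing over $\mathcal F$ and applying Jensen's inequality gives

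$$\frac{n'}{16}\mathbb E\|\widehat f-f\|_{L^2(\mu)}^2\le\frac14\mathbb E\sum_i\ell_i(\widehat f)+\log|\mathcal F|.$$

For each fixed $f'$, we have $\sum_i\ell_i(\widehat f)\le\sum_i\ell_i(f')$, and the right side has mean $n'\|f'-f\|_{L^2(\mu)}^2$. ∎

### B.2 Proof of Proposition 4.2

We may assume that the risk is finite. The span $W$ of the training queries is a uniformly random $n$-dimensional subspace. Let $\mathsf P_W$ be the projection in $L^2(\mu)$ onto the functions invariant under all orthogonal maps fixing $W$ pointwise. These maps do not change the data. By equivariance, the mean of $\widehat f$ given the data is invariant under them. Jensen's inequality therefore gives

$$\mathbb E\|\widehat f-f\|_{L^2(\mu)}^2\ge\mathbb E\|f-\mathsf P_Wf\|_{L^2(\mu)}^2 .$$

The direction $q/\|q\|$ is uniform and independent of $(\|q\|,S,H)$. Expand $f$ in spherical harmonics of this direction. The component of degree zero is $\bar f$.

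On the harmonics of degree $l$, the self-adjoint operator $\mathbb E\mathsf P_W$ commutes with the orthogonal group. By Schur's lemma it is a scalar. Taking traces shows that this scalar is the dimension of the invariant harmonics divided by the dimension of all harmonics of degree $l$.

The invariant polynomials are generated by $\|q\|^2$ and the $n$ coordinates along $W$. The invariant harmonics of degree $l$ therefore have dimension $\binom{n+l-1}l$, while the full space has dimension at least $\binom{d+l-2}l$. For $l\ge1$, the scalar is at most

$$\prod_{i=0}^{l-1}\frac{n+i}{d-1+i}\le\frac n{d-1}.$$

Summing over $l\ge1$ proves the claim. ∎

## C Related Work

**Reparameterization and mixtures of experts.** The closest work is Le et al. (2025), from which we take the question, the regression model and the three forms of sharing. It builds on Le et al. (2024) and on the least squares theory of Nguyen et al. (2024). Truong et al. (2025) develop an analogous theory for low-rank adaptation. The gains proved in these works concern parameter losses in fixed dimension.

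**Statistical analysis of attention.** Oymak et al. (2023) analyze prompt-tuning under a contextual mixture model. The norm-based bounds of Edelman et al. (2022) depend on the Euclidean norms of the inputs, which can be of order $\sqrt d$ under (A.2). Hayase & Karakida (2026) show that tying keys to values changes the spectrum of frozen random attention features and can reduce the estimation error of a linear readout. In our setting, the keys and values are themselves unknown.

**Dimension reduction from gradients.** The observation that gradients span the relevant directions underlies active subspaces and gradient methods for multi-index models (Constantine & Gleich, 2014; Zahm et al., 2020; Bruna & Hsu, 2025). The approximation bounds of Zahm et al. rely on a Poincaré inequality for the input law. Lemma A.2 instead uses the monotonicity of softmax, and so needs only second moments.

**Proof techniques.** The use of monotonicity to control a nonconvex regression problem follows an idea used for generalized linear models by Kakade et al. (2011). The adviser and decoder follow sample compression and minimum description length arguments (Littlestone & Warmuth, 1986; Barron & Cover, 1991). The log-determinant potential is familiar from linear bandits (Abbasi-Yadkori et al., 2011).
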